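\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}

\title{A Short Convergence Proof of Belief Propagation\\ for Pairwise Linear Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian belief propagation (BP) lets the agents of a network estimate their own states from noisy linear observations shared with their neighbors. For this pairwise model, Du, Ma, Wu, Kar and Moura state two results. The message information matrices converge geometrically to one positive definite limit from every positive semidefinite start, and the belief means converge to the optimal estimate exactly when a certain matrix has spectral radius below one. We give a short, self-contained proof of both. One induction, which compares two arbitrary runs of BP, yields the limit, its uniqueness, and an explicit rate independent of the start. One change of variables makes the recursion for the means homogeneous, so that their convergence and their optimality follow together.
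\end{abstract}

\section{Introduction}

Gaussian belief propagation (BP) replaces a large matrix inversion by repeated exchanges between neighboring agents. Its uses include power system state estimation \cite{Hu}, clock synchronization \cite{Clock} and cooperative localization \cite{Wym}. Often each measurement involves only the two agents at the ends of a link, which leads to the pairwise linear Gaussian model.

On a network with loops, convergence of BP needs proof. For scalar Markov random fields, sufficient conditions are given in \cite{WF,MJW,MVR09}. For the pairwise model with vector variables, Du, Ma, Wu, Kar and Moura \cite{Pair} obtain geometric convergence of the information matrices and a necessary and sufficient condition for the means. Their argument, whose details are in \cite{Info,Journal}, has several stages. It establishes three order properties of the update operator, proves that there is a unique fixed point, and traps the iterates between two monotone sequences. It then obtains a contraction in the part metric outside a neighborhood of the fixed point, and compares this metric with a norm. For the means, it replaces the information matrices by their limits, and it identifies the limiting belief by a separate correctness theorem.

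Two later works are close to ours. Marelli, Sui, Fu and Sun \cite[Lemma~3]{Marelli} bound the relative error of the information matrices at an explicit geometric rate, for one particular initialization and under a dominance assumption. Cheng et al.\ \cite[Theorems~6.3 and~6.5]{HGBP} give a geometric rate under the assumptions of \cite{Journal}, with constants that depend on the initialization. They also give a spectral criterion for an accelerated form of BP, using a homogeneous error recursion with summably perturbed coefficients.\footnote{Our comparison with \cite{HGBP} rests on its main text; we have not examined the full proofs in its appendix.}

In this paper we prove the results of \cite{Pair} directly from the update rules. For the information matrices, a single induction replaces all the stages above, and its only tool is that matrix inversion reverses the positive definite order. No fixed point has to be found beforehand, and no metric on the cone or compactness argument appears. For the means, an exact identity replaces both the substitution of limits and the correctness theorem. We also prove that the spectral condition is necessary for the beliefs themselves. This needs an argument, since divergent messages might cancel in a belief.

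Note that both devices have antecedents. Improving a comparison factor from $t$ to $t+(1-t)\varepsilon$ at each step is a classical technique for increasing concave operators, found in the work of Y.~Du \cite{YDu} and, for value iteration, of Lincoln and Rantzer \cite{LR}. Comparing the slope of a message with the slope of its factor at the optimum is due to Moallemi and Van Roy \cite[Lemma~2]{MVR07}, who show for scalar convex problems that slopes which agree initially agree forever. Our contribution is to show that these two ideas, with a short eigenvector argument, give the whole theorem.

\section{Computation Model}

Take a finite connected network with at least two agents, and let $\B(i)$ be the set of neighbors of agent $i$. Each link $\{i,j\}$ carries one observation
\begin{equation}\label{model}
y_{ij}=y_{ji}=A_{ji}x_i+A_{ij}x_j+z_{ij},
\end{equation}
where $A_{ji}$ and $A_{ij}$ have full column rank. The vectors $x_i\sim\N(0,W_i)$ and $z_{ij}\sim\N(0,R_{ij})$ are independent, with $W_i\succ0$ and $R_{ij}\succ0$. Multiplying \eqref{model} by $R_{ij}^{-1/2}$ changes the likelihood only by a constant factor, so it affects no message and no estimate. We therefore assume $R_{ij}=I$.

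The optimal centralized estimate $\hat x$ is the posterior mean, that is, the minimizer of
\[
\sum_i x_i^TW_i^{-1}x_i+\sum_{\{i,j\}}\|y_{ij}-A_{ji}x_i-A_{ij}x_j\|^2 .
\]
Setting the gradient to zero gives
\begin{equation}\label{normal}
W_i^{-1}\hat x_i=\sum_{j\in\B(i)}A_{ji}^Tr_{ij},
\qquad
r_{ij}=r_{ji}\triangleq y_{ij}-A_{ji}\hat x_i-A_{ij}\hat x_j .
\end{equation}

At iteration $\ell\ge1$, BP sends two messages from $j$ toward each neighbor $i$. Throughout, $\sum_{k\ne i}$ denotes the sum over $k\in\B(j)\setminus\{i\}$. The first message goes from variable $j$ to the factor of the link. It is the product of the prior of $x_j$ and the messages that $j$ last received on its other links. Its information matrix $S_{ji}^{(\ell)}$ and mean $v_{ji}^{(\ell)}$ satisfy
\begin{equation}\label{v2f}
S_{ji}^{(\ell)}=W_j^{-1}+\sum_{k\ne i}J_{kj}^{(\ell-1)},
\qquad
S_{ji}^{(\ell)}v_{ji}^{(\ell)}=\sum_{k\ne i}h_{kj}^{(\ell-1)} .
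\end{equation}
Here $J$ and $h$ are the parameters of the second message, which goes from the factor to variable $i$ and is proportional to $\exp\{-\frac12x_i^TJ_{ji}^{(\ell)}x_i+x_i^Th_{ji}^{(\ell)}\}$. To compute them, put
\[
T_{ji}^{(\ell)}=A_{ij}\big[S_{ji}^{(\ell)}\big]^{-1}A_{ij}^T,
\qquad
M_{ji}^{(\ell)}=A_{ji}^T\big[I+T_{ji}^{(\ell)}\big]^{-1}.
\]
Integrating the likelihood against the first message gives $\N(y_{ij}\mid A_{ji}x_i+A_{ij}v_{ji}^{(\ell)},\,I+T_{ji}^{(\ell)})$, so
\begin{equation}\label{f2v}
J_{ji}^{(\ell)}=M_{ji}^{(\ell)}A_{ji},
\qquad
h_{ji}^{(\ell)}=M_{ji}^{(\ell)}\big(y_{ij}-A_{ij}v_{ji}^{(\ell)}\big).
\end{equation}
The belief of agent $i$ has covariance and mean\footnote{These are the standard rules, as derived in \cite{Journal}. In \cite{Pair}, our $J_{ji}$ and $S_{ji}$ are written $[C_{f_{i,j}\to i}]^{-1}$ and $[C_{j\to f_{i,j}}]^{-1}$. We correct two misprints there: the right side of its equation (8) is $h_{ji}$ rather than the message mean, and its equation (20) has a spurious covariance factor inside the sum.}
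\begin{equation}\label{belief}
P_i^{(\ell)}=\Big[W_i^{-1}+\sum_{j\in\B(i)}J_{ji}^{(\ell)}\Big]^{-1},
\qquad
\mu_i^{(\ell)}=P_i^{(\ell)}\sum_{j\in\B(i)}h_{ji}^{(\ell)} .
\end{equation}

A \emph{run} of BP starts from arbitrary matrices $J_{ji}^{(0)}\succeq0$ and arbitrary vectors $h_{ji}^{(0)}$. By induction, $S_{ji}^{(\ell)}\succeq W_j^{-1}\succ0$ and $T_{ji}^{(\ell)}\succeq0$. Hence all the inverses exist, and
\begin{equation}\label{bound}
0\prec J_{ji}^{(\ell)}\preceq U_{ji}\triangleq A_{ji}^TA_{ji}\qquad(\ell\ge1).
\end{equation}

\section{Convergence Analysis}

The information matrices evolve independently of the vectors, so we treat them first. Unless stated otherwise, $\|\cdot\|$ is the Euclidean or spectral norm. Define
\[
\kappa=\max_j\Big\|\sum_{k\in\B(j)}W_j^{1/2}U_{kj}W_j^{1/2}\Big\|,
\qquad
q=\frac{\kappa}{1+\kappa}\in(0,1).
\]
By \eqref{v2f} and \eqref{bound}, every run has $S_{ji}^{(\ell+1)}\preceq(1+\kappa)W_j^{-1}$ for $\ell\ge1$. In other words, the prior supplies at least a fixed share of the information:
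\begin{equation}\label{share}
W_j^{-1}\succeq(1-q)\,S_{ji}^{(\ell+1)}\qquad(\ell\ge1).
\end{equation}
All runs have the same prior, and this pulls them together.

\begin{property}\label{compare}
Let $J^{(\ell)}$ and $\tilde J^{(\ell)}$ belong to any two runs, and let $t_\ell=1-q^{\ell-1}$. Then $J_{ji}^{(\ell)}\succeq t_\ell\,\tilde J_{ji}^{(\ell)}$ for all neighbors $j,i$ and all $\ell\ge1$.
\end{property}

\begin{proof}
The case $\ell=1$ holds because $t_1=0$. If the claim holds at $\ell$, then \eqref{v2f} and \eqref{share} give
\[
S_{ji}^{(\ell+1)}
\succeq t_\ell\,\tilde S_{ji}^{(\ell+1)}+(1-t_\ell)W_j^{-1}
\succeq\big[t_\ell+(1-t_\ell)(1-q)\big]\tilde S_{ji}^{(\ell+1)}
=t_{\ell+1}\,\tilde S_{ji}^{(\ell+1)} .
\]
Inversion reverses the order and $0<t_{\ell+1}<1$, so $I+T_{ji}^{(\ell+1)}\preceq t_{\ell+1}^{-1}\big(I+\tilde T_{ji}^{(\ell+1)}\big)$. Invert again, and multiply by $A_{ji}^T$ on the left and $A_{ji}$ on the right. This is the claim at $\ell+1$.
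\end{proof}

\begin{theorem}\label{info}
The update of the information matrices has exactly one positive semidefinite fixed point $J^*=(J_{ji}^*)$. Each $J_{ji}^*$ is positive definite, and every run satisfies
\[
\big\|J_{ji}^{(\ell)}-J_{ji}^*\big\|\le q^{\ell-1}\|U_{ji}\|\qquad(\ell\ge1).
\]
\end{theorem}

\begin{proof}
Property~\ref{compare} and \eqref{bound} give $\tilde J_{ji}^{(\ell)}-J_{ji}^{(\ell)}\preceq q^{\ell-1}U_{ji}$. The two runs can be exchanged, so
\begin{equation}\label{two}
\big\|J_{ji}^{(\ell)}-\tilde J_{ji}^{(\ell)}\big\|\le q^{\ell-1}\|U_{ji}\| .
\end{equation}
Taking $\tilde J^{(\ell)}=J^{(\ell+m)}$, with $m\ge0$ arbitrary, shows that a run is a Cauchy sequence. Its limit $J^*$ is a fixed point by continuity, and so is positive definite by \eqref{bound}. Taking $\tilde J^{(\ell)}=J^*$ in \eqref{two} gives the stated bound for every run. Any other fixed point is a constant run, and therefore equals $J^*$.
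\end{proof}

\noindent\textbf{Remark on the rate.}
The rate is called geometric in the abstract, introduction and conclusion of \cite{Pair}, and ``double exponential'' in its Theorem~1. The estimate behind that theorem is geometric decay in the part metric \cite{Info}. This means that $e^{-\delta_\ell}J_{ji}^*\preceq J_{ji}^{(\ell)}\preceq e^{\delta_\ell}J_{ji}^*$, where the exponent $\delta_\ell$ itself decays exponentially. Property~\ref{compare} gives this for all $\ell\ge2$ with $\delta_\ell=q^{\ell-1}/(1-q)$, because $t_\ell^{-1}\le1+\delta_\ell$.

An error that decays faster than geometrically is impossible in general. On a triangle of scalar agents with all $A_{ij}=W_i=1$ and $J^{(0)}=0$, every message follows $J\mapsto(1+J)/(2+J)$, and $J^*=(\sqrt5-1)/2$. Then
\[
|J^{(\ell+1)}-J^*|=\frac{|J^{(\ell)}-J^*|}{(2+J^{(\ell)})(2+J^*)}\ge\frac19\,|J^{(\ell)}-J^*| .
\]

\medskip
We turn to the means. By Theorem~\ref{info}, the matrices $S,T,M,P$ also converge, and we mark their limits with a star. Inserting these limits into \eqref{v2f} and \eqref{f2v} and stacking the $v_{ji}$ gives the recursion studied in \cite{Pair},
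\begin{equation}\label{frozen}
v^{(\ell)}=-Qv^{(\ell-1)}+b,
\end{equation}
where
\[
(Qv)_{ji}=[S_{ji}^*]^{-1}\sum_{k\ne i}M_{kj}^*A_{jk}v_{kj},
\qquad
b_{ji}=[S_{ji}^*]^{-1}\sum_{k\ne i}M_{kj}^*y_{jk}.
\]
In an actual run the coefficients vary with $\ell$. We handle this by measuring the messages against $\hat x$, through the errors
\begin{align}
e_{ji}^{(\ell)}&=h_{ji}^{(\ell)}-J_{ji}^{(\ell)}\hat x_i-A_{ji}^Tr_{ij}&&(\ell\ge0),\label{edef}\\
d_{ji}^{(\ell)}&=v_{ji}^{(\ell)}-\hat x_j+\big[S_{ji}^{(\ell)}\big]^{-1}A_{ij}^Tr_{ij}&&(\ell\ge1).\label{ddef}
\end{align}
Thus $e_{ji}^{(\ell)}$ is the gradient in $x_i$ of the log-message minus that of the log-likelihood of the link, both taken at $\hat x$.

\begin{property}\label{error}
In every run and for every $\ell\ge1$,
\begin{equation}\label{hom}
S_{ji}^{(\ell)}d_{ji}^{(\ell)}=\sum_{k\ne i}e_{kj}^{(\ell-1)},
\qquad
e_{ji}^{(\ell)}=-M_{ji}^{(\ell)}A_{ij}d_{ji}^{(\ell)},
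\qquad
\mu_i^{(\ell)}-\hat x_i=P_i^{(\ell)}\sum_{j\in\B(i)}e_{ji}^{(\ell)} .
\end{equation}
\end{property}

\begin{proof}
We omit the superscript $(\ell)$. By \eqref{v2f}, and \eqref{normal} at agent $j$,
\[
\sum_{k\ne i}e_{kj}^{(\ell-1)}
=S_{ji}v_{ji}-(S_{ji}-W_j^{-1})\hat x_j-(W_j^{-1}\hat x_j-A_{ij}^Tr_{ij})
=S_{ji}d_{ji}.
\]
The definitions of $r_{ij}$ and $d_{ji}$ give
\[
y_{ij}-A_{ij}v_{ji}-A_{ji}\hat x_i=(I+T_{ji})r_{ij}-A_{ij}d_{ji},
\]
and multiplying by $M_{ji}$ proves the second identity. Finally, \eqref{belief} and \eqref{normal} give
\[
\sum_{j\in\B(i)}e_{ji}=P_i^{-1}\mu_i-(P_i^{-1}-W_i^{-1})\hat x_i-W_i^{-1}\hat x_i=P_i^{-1}(\mu_i-\hat x_i).\qedhere
\]
\end{proof}

\begin{theorem}\label{mean}
For any fixed observations, the following are equivalent.
\begin{enumerate}
\item[(a)] The spectral radius satisfies $\rho(Q)<1$.
\item[(b)] The recursion \eqref{frozen} converges to the same limit from every $v^{(0)}$.
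\item[(c)] The message means $v^{(\ell)}$ converge to the same limit in every run.
\item[(d)] In every run, $\mu_i^{(\ell)}\to\hat x_i$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a) is equivalent to (b).} Two solutions of \eqref{frozen} differ by $(-Q)^\ell$ times their initial difference. This tends to zero for all initial differences exactly when $\rho(Q)<1$. In that case $(I+Q)^{-1}b$ is a constant solution, so all solutions converge to it.

\emph{(a) implies (c) and (d).} By \eqref{hom} and Theorem~\ref{info}, $d^{(\ell+1)}=-Q^{(\ell)}d^{(\ell)}$ with matrices $Q^{(\ell)}\to Q$. Since $\rho(Q)<1$, there is an induced norm in which $\|Q\|<1$ \cite[Lemma~5.6.10]{HJ}. In that norm, $\|Q^{(\ell)}\|\le\gamma$ for some $\gamma<1$ and all large $\ell$, so $d^{(\ell)}\to0$. Now \eqref{hom} gives $e^{(\ell)}\to0$ and $\mu_i^{(\ell)}\to\hat x_i$, while \eqref{ddef} gives $v_{ji}^{(\ell)}\to\hat x_j-[S_{ji}^*]^{-1}A_{ij}^Tr_{ij}$.

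\emph{Each of (c) and (d) implies (a).} Suppose that $-Qd=\lambda d$ for a complex vector $d\ne0$ and some $|\lambda|\ge1$. Put
\[
w_{ji}=(I+T_{ji}^*)^{-1}A_{ij}d_{ji},
\qquad
e_{ji}=-M_{ji}^*A_{ij}d_{ji}=-A_{ji}^Tw_{ji}.
\]
Start BP at $J^{(0)}=J^*$, so that all its matrices are constant. Then $d^{(\ell)}=\lambda^\ell d$ and $e^{(\ell)}=\lambda^\ell e$ solve the first two equations of \eqref{hom}. By \eqref{edef}, a suitable $h^{(0)}$ produces any real $e^{(0)}$. Hence the real and imaginary parts of this solution are the errors of two runs, and a third run has zero errors. By \eqref{ddef}, statement (c) would force $\lambda^\ell d\to0$, which is false.

Statement (d) would force $\sum_{k\in\B(j)}e_{kj}=0$ for every $j$, by the third equation of \eqref{hom}. The first equation then reads
\begin{equation}\label{back}
\lambda S_{ji}^*d_{ji}=-e_{ij}=A_{ij}^Tw_{ij},
\qquad\text{whence}\qquad
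\lambda w_{ji}=(I+T_{ji}^*)^{-1}T_{ji}^*\,w_{ij}.
\end{equation}
The matrix $(I+T_{ji}^*)^{-1}T_{ji}^*$ is symmetric with eigenvalues in $[0,1)$. Applying \eqref{back} to a pair $(j,i)$ for which the Euclidean length of $w_{ji}$ is largest therefore shows that $w=0$. The first part of \eqref{back} now gives $d=0$, a contradiction.
\end{proof}

The equivalence of (a) and (b) is Theorem~2 of \cite{Pair}, and the equivalence of (a) and (d) is the conclusion drawn there about the beliefs. That paper specifies an initial message by its mean, which restricts $h_{ji}^{(0)}$ to the range of $J_{ji}^{(0)}$. Our proof of necessity uses only the invertible start $J^{(0)}=J^*$, so Theorem~\ref{mean} holds under that convention too.

\section{Conclusion}

The convergence of BP for pairwise linear Gaussian models rests on two elementary facts. The prior supplies a fixed share of the information in each outgoing message of a variable node, so the information matrices of any two runs approach each other geometrically. The errors of the messages, measured at the optimal estimate, obey a homogeneous linear recursion from the first iteration on. Unstable modes of this recursion cannot cancel in all the beliefs. Hence the belief means reach the optimal estimate from every start if and only if $\rho(Q)<1$.

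\end{document}
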